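# Lipschitz Regularisation Equals Distributional Robustness, Without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Cranko, Shi, Zhang, Nock and Kornblith compares the worst-case risk over a transportation cost ball with the Lipschitz-regularised risk. The two agree for convex losses, and for other losses their difference is controlled by the convex envelope. We prove the whole theorem from one application of the definition of convexity and one explicit coupling. No duality theorem, conjugate function or subgradient is used. The same argument needs fewer hypotheses and gives a slightly stronger bound.

## 1 Introduction

A model is usually fitted to one distribution and then used on another. One way to allow for this is to judge a loss function $f$ by its worst expectation over a set of distributions near the nominal distribution $\mu$. When that set is the ball $\mathrm B_c(\mu,r)$ of radius $r$ for a transportation cost $c$, we obtain the *robust Bayes risk*

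$$\sup_{\nu\in \mathrm B_c(\mu,r)}\int f\,d\nu. \tag{rB}$$

This optimisation over measures sometimes has a closed form in terms of a generalised Lipschitz constant:

$$\sup_{\nu\in \mathrm B_c(\mu,r)}\int f\,d\nu=\int f\,d\mu+r\operatorname{lip}_c(f). \tag{L}$$

Mohajerin Esfahani and Kuhn (2018, Thm. 6.3) established (L) for convex losses on $\mathbb R^d$, norm costs and empirical $\mu$. Cranko et al. (2020, Thm. 1) extended it to separable Fréchet spaces, closed sublinear costs and arbitrary $\mu$, and bounded the error in (L) for nonconvex losses.

Their proof has two substantial ingredients. The first is the strong duality theorem of Blanchet and Murthy (2019). The second is an evaluation of the dual problem using $\epsilon$-subdifferentials and difference-convex duality (Toland, 1979; Hiriart-Urruty, 1989). Zhang et al. (2022) have since shortened the proof of strong duality, though at this generality they still need measurable projection and selection. There are also elementary primal arguments for empirical $\mu$ (Chu et al., 2024; Chu, 2026), and a short proof of (L) for convex losses and norm costs on $\mathbb R^d$ that uses the Fenchel conjugate (Kuhn et al., 2025, Prop. 6.17).

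Our contribution, in Section 3, is a proof of the general theorem that uses no form of duality. It rests on the observation that $x+v$ is the average of $z+nv$, $2x-z$ and $n-2$ copies of $x$. As a result, any slope that the convex envelope of $f$ has at one point $x$ can be recovered by $f$ itself along a long ray from any other point $z$. It then suffices to move a little mass along such rays.

## 2 Preliminaries

Throughout, $X$ is a real topological vector space and $\mathfrak P(X)$ is its set of Borel probability measures. We write $\mathcal L_1(X,\mu)$ for the $\mu$-integrable Borel functions $X\to\mathbb R$, $T_\#\mu$ for a push-forward measure, and $[t]_+:=\max\{t,0\}$.

A *cost* is a Borel function $c:X\to(-\infty,\infty]$ with $c(0)=0$ and $c(tv)=tc(v)$ for all $t>0$ and $v\in X$. Every closed sublinear function is a cost. (It cannot take the value $-\infty$, by homogeneity and lower semicontinuity at $0$.) Let $\Pi(\mu,\nu)$ be the set of Borel probability measures on $X\times X$ with first marginal $\mu$ and second marginal $\nu$, and put

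$$\operatorname{cost}_c(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c(y-x)\,\pi(dx,dy),\qquad \mathrm B_c(\mu,r):=\{\nu\in\mathfrak P(X):\operatorname{cost}_c(\mu,\nu)\le r\}.$$

The integral is taken to be $+\infty$ when the positive part of the integrand is not integrable.

The *least $c$-Lipschitz constant* of $f:X\to\mathbb R$ is

$$\operatorname{lip}_c(f):=\inf\{\lambda\ge0: f(x+v)-f(x)\le\lambda c(v)\ \text{ for all } x,v\in X \text{ with } c(v)<\infty\}.$$

Each constraint is closed in $\lambda$, so the infimum is attained whenever it is finite.

The *convex envelope* $\overline{\operatorname{co}}f$ is the largest closed convex function below $f$. It never takes the value $+\infty$, so by convexity it is either real-valued or identically $-\infty$. In the latter case we set $\operatorname{lip}_c(\overline{\operatorname{co}}f):=0$.

**Remark 1.** Two conventions of Cranko et al. (2020) need to be made explicit.

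First, our $\operatorname{lip}_c$ is the constant used in their proofs. Their displayed definition, an infimum of difference quotients, is a misprint.

Second, an asymmetric $c$ must be oriented in the same way in $\operatorname{cost}_c$ and in $\operatorname{lip}_c$. To see why, take $f(x)=x$ and $c(v)=\max\{v,-2v\}$ on $\mathbb R$, so that $\operatorname{lip}_c(f)=1$. If a move from $x$ to $y$ cost $c(x-y)$, the risk could rise by only $r/2$, and (L) would fail. The other consistent orientation is obtained by replacing $c$ with $c(-\,\cdot)$.

The complete proof of Theorem 1 is in the supplementary material.

## 3 Distributional robustness

We measure the error in (L) by the *slackness*

$$\Delta_{f,c,r}(\mu):=\int f\,d\mu+r\operatorname{lip}_c(f)-\sup_{\nu\in\mathrm B_c(\mu,r)}\int f\,d\nu .$$

**Theorem 1.** *Let $c$ be a cost on a real topological vector space $X$, let $\mu\in\mathfrak P(X)$, and let $f\in\mathcal L_1(X,\mu)$ satisfy $\operatorname{lip}_c(f)<\infty$. Then for every $r\ge0$,*

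$$0\le\Delta_{f,c,r}(\mu)\le r\operatorname{lip}_c(f)-r\operatorname{lip}_c(\overline{\operatorname{co}}f). \tag{1}$$

*Proof sketch.* For the left inequality, integrate the Lipschitz condition against a coupling. For the right one, let $a$ be an increment of $\overline{\operatorname{co}}f$ along a vector $v$. Convexity gives $f(z+nv)-f(z)\ge na-M$ for all $z$ in a set of positive measure, with $M$ independent of $n$. Translating mass $r/(nc(v))$ from this set by $nv$ costs $r$, and as $n\to\infty$ it gains at least $ra/c(v)$.

The theorem of Cranko et al. follows at once.

**Corollary 1** (Cranko et al., 2020, Thm. 1). *Let $X$ be a separable Fréchet space, $\mu\in\mathfrak P(X)$, and $c:X\to[-\infty,\infty]$ closed sublinear. Let $f\in\mathcal L_1(X,\mu)$ be upper semicontinuous with $\operatorname{lip}_c(f)<\infty$. Then for every $r\ge0$,*

$$0\le\Delta_{f,c,r}(\mu)\le r\operatorname{lip}_c(f)-\Big[r\operatorname{lip}_c(\overline{\operatorname{co}}f)-\int(f-\overline{\operatorname{co}}f)\,d\mu\Big]_+ . \tag{2}$$

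*In particular, (L) holds when $f$ is closed convex.*

*Proof.* Since $f\ge\overline{\operatorname{co}}f$, the term $[\,\cdot\,]_+$ is at most $r\operatorname{lip}_c(\overline{\operatorname{co}}f)$, so (1) implies (2). If $f$ is closed convex then $f=\overline{\operatorname{co}}f$, and the upper bound is zero. ∎

Several parts of the argument are familiar. The left inequality in (1) is the easy half of the Kantorovich–Rubinstein formula. Sending a vanishing mass a long way is a standard construction of nearly worst-case distributions (Mohajerin Esfahani and Kuhn, 2018, Ex. 2; Gao and Kleywegt, 2023; Chu et al., 2024; Kuhn et al., 2025). Our convexity estimate is a finite form of the classical fact that the recession function of a closed convex function does not depend on the base point (cf. Rockafellar, 1970, Thm. 8.5). None of these results is assumed in the proof.

The saving lies in how the construction is tied to the Lipschitz constant. The closest earlier proof, that of Kuhn et al. (2025, Prop. 6.17), represents a convex loss as its biconjugate and computes its Lipschitz constant from the dual norms of its affine minorants. The primal arguments of Chu et al. (2024, Thm. 3.2) and Chu (2026, Thm. 1) leave the growth of $f$ around the data points as a hypothesis or as part of the answer. To reach (2) from them, one must still relate that growth to the convex envelope and pass from empirical to general $\mu$. Here a single inequality, (A.2) below, does both jobs. It requires no dual space and no moment condition on $\mu$, and it treats convex and nonconvex losses together.

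**Remark 2.** The bound (1) can be strictly smaller than (2). On $\mathbb R$ with $c=|\cdot|$, the loss $f(x)=\big||x|-1\big|$ has envelope $[|x|-1]_+$, and both have Lipschitz constant $1$. Thus (1) gives $\Delta_{f,c,r}(\delta_0)=0$, whereas (2) gives only $\Delta_{f,c,r}(\delta_0)\le\min\{r,1\}$.

The sharpness argument of Cranko et al. (2020, Prop. 1) applies when $f$ attains a global maximum. In that case $\overline{\operatorname{co}}f$ is constant and the two bounds coincide. We regard the improvement as a by-product: for norm costs and empirical $\mu$ it can also be deduced from known growth-rate bounds (e.g. Chu, 2026, Cor. 3).

## 4 Conclusion

Each unit of transportation budget raises the worst-case risk by at least $\operatorname{lip}_c(\overline{\operatorname{co}}f)$ and by at most $\operatorname{lip}_c(f)$. Both facts can be read directly from couplings. Separability, completeness and local convexity of the space play no part, and neither do semicontinuity of the loss and the cost or subadditivity of the cost.

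---

# Supplementary Material

## A Proof of Theorem 1

**Theorem 1.** *Let $c$ be a cost on a real topological vector space $X$, let $\mu\in\mathfrak P(X)$, and let $f\in\mathcal L_1(X,\mu)$ satisfy $\operatorname{lip}_c(f)<\infty$. Then for every $r\ge0$,*

$$0\le\Delta_{f,c,r}(\mu)\le r\operatorname{lip}_c(f)-r\operatorname{lip}_c(\overline{\operatorname{co}}f).$$

*Proof.* Put $L:=\operatorname{lip}_c(f)$, $g:=\overline{\operatorname{co}}f$ and

$$D:=\sup_{\nu\in\mathrm B_c(\mu,r)}\int f\,d\nu-\int f\,d\mu .$$

We must show that $r\operatorname{lip}_c(g)\le D\le rL$. Note that $D\ge0$, because $\mu\in\mathrm B_c(\mu,r)$.

*Upper bound:* Let $\nu\in\mathrm B_c(\mu,r)$ and $s>r$, and choose $\pi\in\Pi(\mu,\nu)$ of cost at most $s$. For $\pi$-almost all $(x,y)$ we have $c(y-x)<\infty$, and hence $f(y)\le f(x)+Lc(y-x)$. So $\int f\,d\nu$ exists in $[-\infty,\infty)$ and is at most $\int f\,d\mu+Ls$. Letting $s\downarrow r$ gives $D\le rL$.

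*Lower bound:* We may assume that $r>0$ and that $g$ is real-valued, since otherwise the claim is just $D\ge0$. Fix $x,v\in X$ with $c(v)<\infty$. By the definition of $\operatorname{lip}_c(g)$, it suffices to prove

$$a:=g(x+v)-g(x)\le \frac Dr\,c(v). \tag{A.1}$$

For any $z\in X$ and integer $n\ge2$, the point $x+v$ is the average of $z+nv$, $2x-z$ and $n-2$ copies of $x$. Since $g$ is convex and $g\le f$,

$$n\,g(x+v)\le f(z+nv)+f(2x-z)+(n-2)\,g(x). \tag{A.2}$$

The Borel sets $\{z: f(z)+f(2x-z)-2g(x)\le M\}$ increase to $X$ as $M\to\infty$. Fix an $M$ for which this set, call it $A$, has $\mu(A)>0$. Then (A.2) gives

$$f(z+nv)-f(z)\ge na-M\qquad\text{for all } z\in A \text{ and } n\ge2. \tag{A.3}$$

Suppose first that $c(v)>0$. Take $n$ so large that $q:=r/(nc(v))\le\mu(A)$. The measure $\sigma:=q\,\mu(\,\cdot\cap A)/\mu(A)$ has mass $q$ and satisfies $\sigma\le\mu$. Translate $\sigma$ by $nv$ and leave the rest of $\mu$ in place, that is, use the coupling

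$$\pi:=(\mathrm{Id},\mathrm{Id})_\#(\mu-\sigma)+(\mathrm{Id},\mathrm{Id}+nv)_\#\sigma .$$

Its first marginal is $\mu$ and its cost is $q\,c(nv)=r$, so its second marginal lies in $\mathrm B_c(\mu,r)$. By (A.3),

$$D\ \ge\ \int\big(f(z+nv)-f(z)\big)\,\sigma(dz)\ \ge\ q\,(na-M)\ =\ \frac{r}{c(v)}\Big(a-\frac Mn\Big).$$

Letting $n\to\infty$ proves (A.1).

If instead $c(v)\le0$, then (A.3) and the Lipschitz condition at any $z\in A$ give $na-M\le nLc(v)$ for all $n\ge2$. Hence $a\le Lc(v)\le (D/r)\,c(v)$, where the last step uses $D/r\le L$ and $c(v)\le0$. So (A.1) holds in this case too. ∎
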